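\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\congest}{\textsf{CONGEST}\xspace}
\newcommand{\volume}{\textsf{VOLUME}\xspace}
\newcommand{\All}{\textsf{All}\xspace}
\newcommand{\First}{\textsf{First}\xspace}
\newcommand{\Build}{\textsf{Build}}
\newcommand{\Explore}{\textsf{Explore}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}

\begin{document}

\begin{center}
{\LARGE\bf The Mid-Complexity Regime of \lcl Problems Splits in Small-Memory Massively Parallel Computation\par}
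\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Brandt, Latypov and Uitto showed that every locally checkable labeling (\lcl) problem on bounded-degree trees with \local complexity $n^{o(1)}$ can be solved in $O(\log\log n)$ rounds of Massively Parallel Computation (\mpc) with local memory $S=n^\delta$. We determine how far the local memory in this theorem can be reduced, and show that below this point the class splits into infinitely many.

For every rational $\alpha\in(0,1]$ we construct an \lcl problem on trees with \local complexity $\Theta(\log n)$ and randomized \mpc complexity $\Theta(\log^\alpha n/\log S)$, for all $\log^3n\le S\le 2^{\log^\alpha n/\log\log n}$. Its randomized volume complexity is $2^{\Theta(\log^\alpha n)}$. Deterministically, each of these problems has \mpc complexity $\Theta(\log n/\log S)$ for $\log^3 n\le S\le n^{1/\log\log n}$, and so does 3-coloring trees of maximum degree 16.

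The lower bounds need no conjecture and no component stability. They hold for any number of machines, provided that the local memory bound is obeyed in every execution. The upper bounds use one machine per node, and thus $nS$ words of global memory.
\end{abstract}

\section{Introduction}

In the Massively Parallel Computation (\mpc) model~\cite{KSV10}, many machines with limited memory process one large input. Among the best understood graph problems in this model are the \emph{locally checkable labeling} (\lcl) problems~\cite{NS95} on bounded-degree trees. Brandt, Latypov and Uitto~\cite{BLU21} proved that all such problems with complexity $n^{o(1)}$ in the \local model can be solved deterministically in $O(\log\log n)$ rounds, with local memory $n^\delta$ and linear global memory. They call this the \emph{mid-complexity regime}, and they name 3-coloring as a problem for which the round bound is conditionally tight.

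Their global memory cannot be lowered. We ask how far the \emph{local} memory can be lowered, and whether the \local complexity of a problem still predicts its \mpc complexity when machines are small. For deterministic algorithms, the exponential speedup survives down to local memory $n^{\Theta(1/\log\log n)}$ and no further. For randomized algorithms, the threshold depends on the problem, and a dense set of exponents occurs among problems that the \local model does not tell apart.

\subsection{The \mpc Model}\label{sec:model}

The input is a tree of constant maximum degree $\Delta$ on the nodes $1,\dots,n$. Each machine has $S\ge2$ words of $O(\log n)$ bits. In a round, it computes without restriction and then sends and receives at most $S$ words. Every node is hosted, with its incident edges, by a machine that must eventually know the node's output. The assignment of nodes to machines is fixed in advance and known to all.

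A randomized algorithm may give a wrong output, but it has to obey its round and memory bounds in every execution on every legal input. Our lower bounds use only that a machine hosts at most $S$ nodes and hears from at most $S$ machines per round. They allow shared randomness, any number of machines and any assignment. Our algorithms use private randomness at most, and give each node its own machine.

\subsection{The Complexity Landscapes of \local, \mpc and \volume}

On trees, an \lcl problem has deterministic \local complexity $O(\log^*n)$, $\Theta(\log n)$ or $\Theta(n^{1/k})$ for an integer $k$; see~\cite{CP17,Cha20}. With $S=n^\delta$, a problem with deterministic or randomized \local complexity $f(n)$ can be solved in $O(\log f(n))$ deterministic or randomized \mpc rounds, respectively~\cite{BLU21,BBF22}. The accompanying $\Omega(\log\log n)$ lower bounds assume the one-versus-two cycles conjecture and apply to component-stable algorithms on forests~\cite{GKU19,CDP21}. Roughgarden, Vassilvitskii and Wang~\cite{RVW18} proved unconditional $\Omega(\log n/\log S)$ bounds for global problems such as connectivity.

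In the \volume model~\cite{RS20}, a node explores a connected region around itself and pays for each node that it probes. The known randomized complexities above $\log^*n$ are $\Theta(\log n)$ and $\widetilde\Theta(n^{1/k})$~\cite{RS20}, and, by recent work of Peng~\cite{Pen26}, $\Theta(\log^kn)$ and $\widetilde\Theta(n^x)$ for all rational $x\in(0,1]$. We know of no published example between the polylogarithmic and the polynomial range.

\subsection{Our Contributions}

\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Randomized hierarchy.} For every rational $\alpha\in(0,1]$ there is an \lcl problem $\Pi_\alpha$ on trees with \local complexity $\Theta(\log n)$ that needs $\Omega(\log^\alpha n/\log S)-1$ randomized \mpc rounds. If $S\ge\log^3n$, it can be solved in $O(\log\log n+\log^\alpha n/\log S)$ randomized rounds with one machine per node. (Theorem~\ref{thm:rand})
\end{minipage}}

\fbox{\begin{minipage}{0.97\textwidth}
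\textbf{Deterministic threshold.} Every $\Pi_\alpha$, and 3-coloring trees of maximum degree 16, needs $\Omega(\log n/\log S)-1$ deterministic \mpc rounds. If $S\ge\log^3n$, the whole mid-complexity regime can be solved in $O(\log\log n+\log n/\log S)$ deterministic rounds with one machine per node. (Theorem~\ref{thm:det} and Lemma~\ref{lem:congest})
\end{minipage}}

For $S=\log^3n$, the mid-complexity regime therefore contains the randomized complexities $\Theta(\log^\alpha n/\log\log n)$ for all rational $\alpha\in(0,1]$. Randomness can reduce the number of rounds to less than any fixed root of the deterministic complexity. The bounds also locate the memory needed for an exponential speedup.

\begin{corollary}
Let $S\ge\log^3n$, with one machine per node. Deterministic $O(\log\log n)$-round algorithms exist for the whole mid-complexity regime if and only if $S\ge n^{\Omega(1/\log\log n)}$. A randomized $O(\log\log n)$-round algorithm exists for $\Pi_\alpha$ if and only if $S\ge2^{\Omega(\log^\alpha n/\log\log n)}$.
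\end{corollary}

The problems $\Pi_\alpha$ also populate the missing range of the \volume landscape, with complexities $2^{\Theta(\log^\alpha n)}$ (Corollary~\ref{cor:volume}).

For $S=n^\delta$ our lower bounds give only $\Omega(1/\delta)$. A superconstant bound there, against polynomially many machines, would imply new circuit lower bounds~\cite{RVW18}. We do not claim that our upper bounds can be achieved with linear global memory.

\subsection{Key Techniques and Roadmap}

Section~\ref{sec:prelim} recalls the polynomial method of~\cite{RVW18}. Section~\ref{sec:problem} defines $\Pi_\alpha$. A root has to select a subtree and evaluate the conjunction of the bits at its leaves, and a finite automaton prescribes where the subtree must branch. The automaton can be satisfied with $O(\ell^\alpha)$ branchings on any path of length $\ell$, and on some paths it needs that many. The depth is logarithmic, so about $2^{\log^\alpha n}$ leaves matter.

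Section~\ref{sec:rand} proves the hierarchy. The lower bound for $\alpha=1$ is a routine use of the polynomial method. The main work is the algorithm for $\alpha<1$. The right places to branch depend on the rest of the path, different paths of an irregular tree call for different places, and there is no time to inspect them all. We repeatedly halve the set of children so that, where a decision is due, the remaining paths are either all cheap or all long.

Section~\ref{sec:det} treats deterministic algorithms. The usual relations between degree and query complexity concern total functions, whereas an \mpc algorithm may exploit the promise that its input is a tree. We first remove the promise of connectivity by hiding it behind long random paths. We then show that a low-degree function on forests can be evaluated by a small exploration.

\subsection{Further Related Work}

Our construction borrows from several sources. Choosing between one short piece and many long ones is the idea of the hierarchical coloring problems of Chang and Pettie~\cite{CP17}. Descending to a random child comes from the leaf coloring problem of~\cite{RS20}. Our two maps on exponents are special cases of the recurrence with which Peng~\cite{Pen26} obtains rational powers of $n$. Here they act on powers of $\log n$, which requires an unbounded number of nested branchings and a different algorithm. Fractional growth rates of weighted word automata were studied in~\cite{Sim90,CDZ14}.

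Brandt, Grunau and Rozho\v{n}~\cite{BGR21} proved that coloring bounded-degree trees with few colors has deterministic \volume complexity $\Theta(n)$. The last step of our coloring bound uses their idea of fooling an algorithm with independent random identifiers.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $\log^\alpha n=(\log n)^\alpha$, and $[m]=\{1,\dots,m\}$. Hidden constants may depend on the problem, and $n$ is sufficiently large. An \lcl problem has finite input and output alphabets, and a solution is correct if all neighborhoods of some constant radius belong to a given finite list. We write inputs on half-edges and outputs on nodes.

We identify an input with its set of \emph{labeled edges}, each consisting of two nodes and two half-edge labels. For a set $M$ of labeled edges, let $\chi_M(G)$ be $1$ if $M\subseteq G$ and $0$ otherwise. A real function on a family of inputs has \emph{degree at most $D$} if it is a linear combination of functions $\chi_M$ with $|M|\le D$. Degree bounds add under multiplication. A function with values in an output alphabet has degree at most $D$ if the indicator of each value does.

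If a family of finite sets is closed under taking subsets, every real function $g$ on it has a unique expansion $g(E)=\sum_{M\subseteq E}\hat g(M)$, its \emph{M\"obius expansion}. The next lemma is the argument of~\cite{RVW18} in our notation.

\begin{lemma}\label{lem:degree}
On the family of legal inputs, the output of a node in a deterministic $T$-round \mpc algorithm has degree at most $\Delta(S+1)^{T+1}$. For a randomized algorithm, the same bound holds for the probability of each output.
\end{lemma}

\begin{proof}
We show that every real function of the state of a machine after $r$ rounds has degree at most $D_r=\Delta S(S+1)^r$. The initial state is a function of the at most $\Delta S$ edges at the hosted nodes, so the M\"obius expansion settles $r=0$.

A function of the state after round $r+1$ has the form $g(\sigma,I)$, where $\sigma$ is the previous state and $I$ is the set of at most $S$ pairs (sender, message) received. Expanding in $I$ writes it as a linear combination of products of at most $S+1$ indicators. One says that $\sigma$ has a given value, and each of the others says that a given machine sends a given message. Each has degree at most $D_r$. For a randomized algorithm, fix the random bits and average.
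\end{proof}

\begin{lemma}[Nisan and Szegedy~\cite{NS94}]\label{lem:ns}
Let $p$ be a real polynomial of degree $d$ with values in $[0,1]$ on $\{0,1\}^t$. If $p(0)\le1/3$ and $p(e_j)\ge2/3$ for all unit vectors $e_j$, then $t\le6d^2$.
\end{lemma}

\section{The Problems $\Pi_\alpha$}\label{sec:problem}

\subsection{Marked Words}

Fix a rational $\alpha\in(0,1]$. There is a sequence $1=\alpha_1,\dots,\alpha_k=\alpha$ in $(0,1]$ in which each $\alpha_i$ with $i\ge2$ arises from $\gamma=\alpha_{i-1}$ as $\gamma/(1+\gamma)$ (\emph{type A}) or as $1/(2-\gamma)$ (\emph{type B}). Indeed, $p/q<1$ arises from $p/(q-p)$ by type A if $2p\le q$, and from $(2p-q)/p$ by type B otherwise. In both cases the denominator decreases.

We consider words over the letters $0,\dots,k-1$ in which some positions are \emph{marked}. An \emph{$i$-block} is a nonempty word in which only the last letter may be $i$ or larger. For $i\ge2$, cutting an $i$-block after every letter that is at least $i-1$ splits it into $(i-1)$-blocks, its \emph{pieces}.

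The rule \All demands that every position is marked, and the rule \First demands that the first one is. We define a rule $\cR_i$ for $i$-blocks by $\cR_1=\All$ and, for $i\ge2$, as follows.
\begin{quote}
An $i$-block satisfies $\cR_i$ if all of its pieces satisfy the \emph{light} rule, or at least one piece satisfies the \emph{heavy} rule.
\end{quote}
The two rules depend on the type of level $i$. The table also assigns to each scale $\ell\ge1$ a scale $\ell'\in[1,\ell]$ for the pieces.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
type & light rule & heavy rule & $\ell'$ & identities, with $\gamma=\alpha_{i-1}$\\\hline
A & \First & $\cR_{i-1}$ & $\ell^{1-\alpha_i}$ & $\ell/\ell'=(\ell')^\gamma=\ell^{\alpha_i}$\\
B & $\cR_{i-1}$ & \All & $\ell^{\alpha_i}$ & $(\ell/\ell')(\ell')^\gamma=\ell'=\ell^{\alpha_i}$
\end{tabular}
\end{center}
The identities express that, for $\ell/\ell'$ pieces of length $\ell'$, both ways of satisfying $\cR_i$ cost about $\ell^{\alpha_i}$ marks.

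Every nonempty word is a $k$-block, and we let the empty word satisfy $\cR_k$ too. By induction, fully marked blocks satisfy their rule, adding marks preserves a rule, and the value of the last letter is irrelevant. Moreover, $\cR_i$ is recognized by a finite automaton: run the automata for the light and heavy rules on the current piece, and keep two bits about the earlier pieces. We fix a deterministic automaton for $\cR_k$.

\subsection{The \lcl Definition}

Let $b=4^{k+2}$ and $\Delta=b+2$. The input of a half-edge consists of a direction (\emph{up}, \emph{down} or \emph{idle}), a letter and a bit. The letter and the bit of a node are the maxima over its half-edges.

A neighbor $u$ of $v$ is a \emph{child} of $v$ if their edge is labeled down at $v$ and up at $u$, and $u$ has no other half-edge labeled up. A node with exactly $b$ children is a \emph{gate}. Every other node is a \emph{terminal}, and we disregard its children. A \emph{root} is a node that is not a child of a gate. Thus every input, without any promise, decomposes into rooted $b$-ary trees whose leaves are terminals.

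\begin{definition}[$\Pi_\alpha$]
Each node outputs either $\bot$ or a pair $(s,x)$ of an automaton state and a bit. In the second case it is \emph{selected}. The constraints are as follows.
\begin{enumerate}
\item Every root is selected and outputs the initial state. Any other node may be selected only if its parent is.
\item A gate with output $(s,x)$ has one or two selected children, and is \emph{marked} if it has two. Their state is the one reached from $s$ on the letter and mark of the gate. The bit $x$ is the conjunction of their output bits.
\item If a terminal outputs $(s,x)$, then $s$ is accepting and $x$ is its input bit.
\end{enumerate}
\end{definition}

These constraints have constant radius. We call the selected subtree of a root its \emph{certificate}. On every root-to-terminal path of a certificate, the gates spell a marked word that satisfies $\cR_k$. The root outputs the conjunction of the input bits of the terminals in its certificate.

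\begin{lemma}\label{lem:local}
$\Pi_\alpha$ can be solved on every input in $O(\log n)$ deterministic \local rounds.
\end{lemma}

\begin{proof}
Let $\eta(v)=0$ for a terminal, and for a gate let $\eta(v)$ be one plus the second smallest value among its children. A gate with $\eta(v)\ge j$ has at least two children with $\eta\ge j-1$, so $\eta\le\log n$. Since $\min(\eta(v),j)$ is determined by the $j$ levels below $v$, all values can be computed in $O(\log n)$ rounds. Starting from the roots, each selected gate selects two children with the smallest values. This ends within $\log n$ steps, and all words are fully marked.
\end{proof}

\section{The Randomized Hierarchy}\label{sec:rand}

\begin{theorem}\label{thm:rand}
Let $\alpha\in(0,1]$ be rational. The deterministic and randomized \local complexities of $\Pi_\alpha$ are $\Theta(\log n)$. In the \mpc model of Section~\ref{sec:model}, the following hold.
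\begin{enumerate}
\item If $S\ge\log^3n$, then $\Pi_\alpha$ can be solved with probability $1-n^{-2}$ in $O(\log\log n+\log^\alpha n/\log S)$ rounds, with one machine per node.
\item Every $T$-round algorithm that solves $\Pi_\alpha$ with probability at least $2/3$ satisfies $T+1=\Omega(\log^\alpha n/\log S)$.
\end{enumerate}
\end{theorem}

\subsection{High-level Overview}

If the children in a certificate are chosen at random from large enough sets, then all its paths have length $O(\log n)$. It remains to limit the marks on a path in terms of its length. At the start of each piece, we test whether the heavy rule can be met with few marks. If so, we meet it, and the rest of the block needs no marks. If not, the test yields a large subtree in which the piece is long on \emph{every} path. We meet the light rule inside this subtree and charge its marks to the length.

\subsection{The Algorithm}

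An \emph{$i$-plan} stores a constant number of \emph{cells} at every gate, one of which is its \emph{start cell}. A cell at $v$ has one or more arcs, which lead to distinct children of $v$. An arc to a child $u$ ends in an \emph{exit} if $u$ is a terminal or the letter of $v$ is at least $i$. Otherwise it ends in a cell at $u$. A cell is \emph{thin} if it has one arc, and \emph{thick} otherwise.

A \emph{route} follows arcs from a start cell to an exit. Its gates spell an $i$-block, in which we mark the positions of the thick cells. The \emph{length} of a route is its number of cells, and its \emph{cost} is its number of thick cells.

\subsubsection{Splitting a Plan}

Let $\cP$ be a plan whose thick cells all have $2a\ge4$ arcs, and let $h\ge1$ be an integer. We assign \emph{ranks} from the bottom up. An exit has rank $0$, and an arc has the rank of its end. A thin cell has the rank of its arc. A thick cell has rank $\min(h,1+\rho)$, where $\rho$ is the $a$-th smallest rank of its arcs.

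The plan $\cP^-$ keeps the $a$ arcs of smallest rank at every thick cell, with ties broken by identifiers. The plan $\cP^+$ keeps the other $a$. A gate is \emph{short} if its start cell has rank less than $h$, and \emph{long} otherwise.

\begin{observation}\label{obs:split}
Every route of $\cP^-$ from a short gate has cost less than $h$. Every route of $\cP^+$ from a long gate has cost at least $h$.
\end{observation}

\begin{proof}
The rank is unchanged at thin cells and is $0$ at the exit. In $\cP^-$, a rank below $h$ drops by at least one at each thick cell. In $\cP^+$, the rank drops by at most one.
\end{proof}

\subsubsection{Building a Plan}

Procedure $\Build(i,\ell,A)$ is given a level $i$, a scale $\ell\ge1$, and a set $A(v)$ of children for every gate $v$. These sets have a common size $a$, a power of two with $a\ge b/2^{k-i}$. The \emph{full $j$-plan} has one cell per gate $v$, with arcs to all of $A(v)$.

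For $i=1$, the procedure returns the full $1$-plan. For $i\ge2$, it first forms two $(i-1)$-plans, called \emph{heavy} and \emph{light}.

\begin{description}
\item[Type A.] Let $\cP=\Build(i-1,\ell',A)$, and split it with $h=\lceil2^{i-1}\ell^{\alpha_i}\rceil$. The heavy plan is $\cP^-$. For the light plan, copy $\cP^+$ and let each thick cell keep one uniformly random arc. Then give each gate a new start cell, which has all the arcs of its start cell in $\cP^+$, now leading into this copy.
\item[Type B.] Let $\cP$ be the full $(i-1)$-plan, and split it with $h=\lceil\ell^{\alpha_i}\rceil$. The heavy plan is $\cP^-$, with each cell cut down to its first $a/2^{i-1}$ arcs. Let $A^+(v)$ be the children of $v$ used by $\cP^+$. The light plan is $\Build(i-1,\ell',A^+)$.
\end{description}

The returned $i$-plan consists of the heavy plan, the light plan and one \emph{free} cell per gate, joined as follows.
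\begin{enumerate}
\item The free cell at $v$ has one arc, to a uniformly random child in $A(v)$. Unless it is an exit, the end of this arc is the free cell of that child.
\item The start cell of a gate is its heavy start cell if the gate is short, and its light start cell if it is long.
\item Consider an arc to a gate $u$ that ends in an exit at level $i-1$ but not at level $i$. In the light plan, redirect it to the start cell of $u$ just defined. In the heavy plan, redirect it to the free cell of $u$.
\end{enumerate}

\begin{lemma}\label{lem:build}
In the plan $\Build(i,\ell,A)$, all arcs at $v$ lead to $A(v)$, start cells are thick, and thick cells have $a/2^{i-1}$ arcs. Every route satisfies $\cR_i$, and a route of length $d$ has cost at most
\[
2^{i-1}\,\ell^{\alpha_i}\,(1+d/\ell).
\]
\end{lemma}

\begin{proof}
We use induction on $i$. The statements about arcs and start cells follow directly from the construction. For $i=1$, every position is marked and the cost is $d\le\ell(1+d/\ell)$.

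Let $i\ge2$ and $\gamma=\alpha_{i-1}$. A route consists of zero or more light routes from long gates, possibly followed by one heavy route from a short gate and then by free cells. Each light or heavy route covers exactly one piece. Light routes satisfy the light rule and heavy routes satisfy the heavy rule, so $\cR_i$ holds.

Free cells cost nothing. By Observation~\ref{obs:split}, the heavy route costs at most $h-1\le2^{i-1}\ell^{\alpha_i}$. It remains to show that a light route of length $d'$ from a long gate costs at most $2^{i-1}\ell^{\alpha_i}d'/\ell$.

In type A, it follows a route of $\cP^+$, whose cost in $\cP$ is at least $h\ge2^{i-1}(\ell')^\gamma$. By induction that cost is at most $2^{i-2}(\ell')^\gamma(1+d'/\ell')$, so $d'\ge\ell'$. The light route itself costs $1\le d'/\ell'=\ell^{\alpha_i}d'/\ell$.

In type B, it uses only children in the sets $A^+(v)$, so it again follows a route of $\cP^+$. Hence $d'\ge h\ge\ell'$. By induction its cost is at most
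\[
2^{i-2}(\ell')^\gamma(1+d'/\ell')\le2^{i-1}(\ell')^{\gamma-1}d'=2^{i-1}\ell^{\alpha_i}d'/\ell.\qedhere
\]
\end{proof}

\subsubsection{Selecting the Certificates}

Let $X=3\lceil\log n\rceil$. The algorithm runs $\Build(k,X,A)$, where $A(v)$ contains all $b$ children. Every thick cell then keeps two of its arcs, drawn uniformly without replacement. The certificate of a root consists of the nodes reached from its start cell. A root that is a terminal is its own certificate.

\paragraph*{Correctness.}
The arcs of a cell lead to distinct children, so each node is reached at most once. A reached gate has two selected children if its cell is thick, and one otherwise. Exits at level $k$ lie at terminals. By Lemma~\ref{lem:build}, every root-to-terminal path satisfies $\cR_k$. Filling in the states and conjunctions therefore gives a solution, whatever the random choices are.

\paragraph*{Bounding the Depth.}
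Call the edge from a gate $v$ to a child $u$ \emph{lucky} if some random draw at $v$, at any stage, picks $u$ or an arc to $u$. The arcs of thin cells in all plans run along lucky edges, and so do all edges of the certificates.

\begin{lemma}\label{lem:lucky}
With probability at least $1-n^{-2}$, no downward path consists of $X$ lucky edges.
\end{lemma}

\begin{proof}
If the plan returned at level $i$ has at most $N_i$ cells per gate, then $N_1=1$ and $N_i\le2N_{i-1}+2$, so $N_i<2^{i+1}$. Level $i$ makes at most $N_{i-1}+1\le2^i$ draws per gate, and the last step makes at most $2N_k$. In total there are fewer than $2^{k+3}$. Each is uniform on a set of at least $b/2^{k-1}-1\ge2^{k+4}$ children.

All ranks are defined from the bottom up. Hence the set used for a draw at $v$ is determined by the draws at proper descendants of $v$ and the earlier draws at $v$. Conditioned on all draws at proper descendants, a given edge from $v$ to a child is thus lucky with probability at most $1/2$. Revealing the draws from the bottom up shows that a given path of $X$ edges is entirely lucky with probability at most $2^{-X}$. There are at most $n$ such paths, one for each lower end.
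\end{proof}

On this event, every chain of thin cells is shorter than $X$. By Lemma~\ref{lem:build}, every path of a certificate then has at most $2^kX^\alpha$ marks.

\subsection{Implementation in the \mpc Model}

There are $k-1$ splits. Apart from the computation of ranks, each step of $\Build$ takes $O(1)$ rounds between neighbors. The table gives $(\ell')^{\alpha_{i-1}}\le\ell^{\alpha_i}$, so every split has $h=O(X^\alpha)$. Let $t=\min(h,\lfloor\frac14\log_bS\rfloor)$. We compute the ranks in three steps.

\begin{enumerate}
\item By $\lceil\log X\rceil$ steps of pointer jumping, each thin cell finds the thick cell or exit at which its chain ends. This contracts the plan to its thick cells and exits.
\item By graph exponentiation~\cite{LW10}, each thick cell learns its \emph{ball}, the part of the contracted plan that it can reach within $t$ arcs.
\item Let $r_j$ denote the rank with cap $j$ in place of $h$, where $r_0=0$. At a thick cell with $2a$ arcs, $r_{j+1}$ is one plus the $a$-th smallest value of $r_j$ among its arcs. So $r_{j+1},\dots,r_{j+t}$ at a cell are determined by the values of $r_j$ in its ball, and $\lceil h/t\rceil$ exchanges give $r_h$. Thin cells copy the rank from the end of their chain.
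\end{enumerate}

We apply the same steps to the final plan, with $h=\lceil2^kX^\alpha\rceil$, to compute the conjunctions at all cells of the certificates. For the states, we let every pointer carry the transition map of the marked word that it skips, which has constant size. The roots then pass selection flags and states down through the balls in $\lceil h/t\rceil$ exchanges. The stored jump pointers spread them along the thin chains in $O(\log X)$ more.

\paragraph*{Runtime.}
On the event of Lemma~\ref{lem:lucky}, this computes exactly the solution described above. It takes $O(\log X+\log t+h/t)=O(\log\log n+\log^\alpha n/\log S)$ rounds. If a chain is too long, we treat its unfinished pointer as an exit. The output may then be wrong, but the bounds on rounds and memory still hold.

\paragraph*{Memory.}
A ball has $O(S^{1/4})$ cells, so a machine receives $O(S^{1/2})$ words of replies per round. A pointer spans $O(X)$ edges, so a node receives requests only from its $O(tX)=O(\log^2n)$ nearest ancestors. It answers them with $O(S^{1/4}\log^2n)$ words. All these quantities are $o(S)$ for $S\ge\log^3n$. This proves part 1 of Theorem~\ref{thm:rand}.

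\subsection{The Lower Bound}

In a \emph{random marking}, every position is marked independently with probability $1-1/b$.

\begin{lemma}\label{lem:word}
For each $i\in[k]$ and all sufficiently large $\ell$, there is a word $w_i(\ell)$ with letters less than $i$ and length between $\ell$ and $2^i\ell$, whose random marking satisfies $\cR_i$ with probability at most $2^{-\Omega(\ell^{\alpha_i})}$.
\end{lemma}

\begin{proof}
Let $w_1(\ell)$ consist of $\lceil\ell\rceil$ zeros. For $i\ge2$, change the last letter of $w_{i-1}(\ell')$ to $i-1$ and concatenate $m=\lceil\ell/\ell'\rceil$ copies. The length is as claimed, and the copies are the pieces. With $\gamma=\alpha_{i-1}$, the probability of satisfying $\cR_i$ is at most
\[
(1-1/b)^m+m\,2^{-\Omega((\ell')^\gamma)}\quad\text{in type A},\qquad
2^{-\Omega(m(\ell')^\gamma)}+m\,(1-1/b)^{\ell'}\quad\text{in type B}.
\]
Both are $2^{-\Omega(\ell^{\alpha_i})}$, by the identities in the table and because $m\le2\ell$.
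\end{proof}

Take $\ell=2^{-k-1}\log_bn$ and $w=w_k(\ell)$. Form the complete $b$-ary tree of depth $|w|$ in which every root-to-leaf path spells $w$. It has at most $2\sqrt n$ nodes, and we pad it to $n$ nodes with a path of idle edges. Only the bits of the leaves of the $b$-ary tree will vary.

The root must output $1$ if all these bits are $1$, and $0$ if all are $0$. As $|w|=\Theta(\log n)$, this gives the \local lower bound, which matches Lemma~\ref{lem:local}. The \mpc bound is a fractional block sensitivity argument in the sense of~\cite{KT16}.

\begin{lemma}\label{lem:hard}
If an algorithm solves $\Pi_\alpha$ with probability at least $2/3$, and the probability that this root outputs the bit $0$ has degree at most $D$, then $D\ge2^{\Omega(\log^\alpha n)}$.
\end{lemma}

\begin{proof}
Let every gate \emph{ban} one child, uniformly and independently. For a leaf $y$, mark the positions of $w$ at which the path to $y$ moves to a child that is not banned. This is a random marking. Let $Z$ be the set of leaves whose marking satisfies $\cR_k$. By Lemma~\ref{lem:word}, each leaf lies in $Z$ with probability at most $\pi=2^{-\Omega(\log^\alpha n)}$.

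Every certificate contains a leaf of $Z$. To find one, walk down the certificate, and at each marked gate take a selected child that is not banned. The marking of the leaf reached contains the marking of the certificate along this path, so it satisfies $\cR_k$. Hence the root must output $0$ whenever all leaves of $Z$ have bit $0$.

Take $t=\lfloor1/\pi\rfloor$ independent copies $Z_1,\dots,Z_t$. A leaf lies in at least $j$ of them with probability at most $\binom tj\pi^j\le1/j!$. So we can fix them such that every leaf lies in at most $\log n$. For $z\in\{0,1\}^t$, give leaf $y$ the bit $\prod_{j:\,y\in Z_j}(1-z_j)$. The probability that the root outputs $0$ becomes a polynomial in $z$ of degree at most $D\log n$. It is at most $1/3$ at $0$ and at least $2/3$ at every $e_j$. Lemma~\ref{lem:ns} gives $t\le6(D\log n)^2$.
\end{proof}

Lemmas~\ref{lem:degree} and~\ref{lem:hard} give part 2 and complete the proof of Theorem~\ref{thm:rand}.

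\begin{corollary}\label{cor:volume}
For every rational $\alpha\in(0,1]$, the randomized \volume complexity of $\Pi_\alpha$ on trees is $2^{\Theta(\log^\alpha n)}$. The lower bound also holds with shared randomness and probes to arbitrary nodes.
\end{corollary}

\begin{proof}
The output probabilities of a $q$-probe algorithm have degree $O(q)$, so Lemma~\ref{lem:hard} applies. For the upper bound, a node climbs at most $X$ steps to its root, and outputs $\bot$ if it finds none. Otherwise it computes the certificate of that root on demand. On the event of Lemma~\ref{lem:lucky}, the certificate has $2^{O(X^\alpha)}$ nodes, and one rank depends on $O(Xb^h)=2^{O(X^\alpha)}$ cells of the plan being split. The arcs of a cell depend on $O(1)$ ranks and cells of earlier plans. There are $O(k)$ plans, so $2^{O(X^\alpha)}$ probes suffice. The node gives up if it would exceed this number.
\end{proof}

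\section{The Deterministic Threshold}\label{sec:det}

\begin{theorem}\label{thm:det}
In the \mpc model of Section~\ref{sec:model}, every deterministic $T$-round algorithm for 3-coloring trees of maximum degree 16 satisfies $T+1=\Omega(\log n/\log S)$. The same holds for every $\Pi_\alpha$.
\end{theorem}

Fix such an algorithm, and let $D=\Delta(S+1)^{T+1}$ be the bound of Lemma~\ref{lem:degree}. We have to show that $D\ge n^{\Omega(1)}$, so we may assume $D\le m:=\lfloor n^{1/3}/2\rfloor$. Let $\cF$ be the family of labeled forests on $[m]$ with maximum degree at most $\Delta-1$. For $\Pi_\alpha$, an edge is \emph{blank} if both half-edges are idle with letter and bit $0$. For coloring there are no inputs, and all edges are blank.

\subsection{From Trees to Forests}

\begin{lemma}\label{lem:forest}
There are functions $\varphi_u$ on $\cF$, for $u\in[m]$, of degree at most $D$ with the following property. For all $F\in\cF$ and $u,v\in[m]$, there is a legal tree, obtained from $F$ by adding nodes and blank edges, on which the algorithm outputs $\varphi_u(F)$ at $u$ and $\varphi_v(F)$ at $v$.
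\end{lemma}

\begin{proof}
Let $L=4D+1$. Form layers $0,\dots,L$ of $m^2$ nodes each, with $[m]$ inside layer $0$. At least $m^2$ of the $n$ nodes remain, and we arrange them in a path. Let $\mu=(\mu_1,\dots,\mu_L)$ be perfect matchings between consecutive layers, and let $O$ be a subset of layer $L$. The graph $G(F,\mu,O)$ consists of $F$, the matchings, the path, and an edge from the $j$-th node of layer $L$ to the $j$-th node of the path whenever the former is not in $O$. All edges outside $F$ are blank.

Fix $F$. Choose one node from each of its components, counting all isolated nodes of layer $0$ as components. The set $N$ of unchosen nodes of layer $0$ has size $|F|$. We compare two distributions, both with uniformly random $\mu$. In the first, $O$ is the image of $N$ under the matchings, and the graph is always a legal tree. In the second, $O$ is an independent uniform set of size $|F|$.

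If $|M|<L$, then $M$ has no edge between some two consecutive layers, so $\chi_M$ does not depend on the corresponding matching. Given all other matchings, $O$ is uniform in both distributions. Hence all functions of degree less than $L$ have the same mean in both.

Let $P_{u,x}$ be a polynomial of degree at most $D$ that, on legal trees, indicates that $u$ outputs $x$. We evaluate it on all graphs. The polynomials
\[
(P_{u,x}^2-P_{u,x})^2\qquad\text{and}\qquad\Bigl(1-\sum_xP_{u,x}\Bigr)^2
\]
are nonnegative, have degree less than $L$, and vanish in the first distribution. So they vanish on the support of the second. There, for each $u$, exactly one $P_{u,x}$ is $1$ and the others are $0$.

Now fix matchings $\mu^*$, and assign to each pair of nodes in $[m]$ its own node of layer $L$. Let $O(F)$ be the set of nodes assigned to the edges of $F$. The graph $G(F,\mu^*,O(F))$ lies in the support of the second distribution. Let $\varphi_u(F)$ be the value $x$ with $P_{u,x}=1$ on it. Each edge indicator of this graph has degree at most one in $F$, so $\varphi_u$ has degree at most $D$.

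Finally, if $\varphi_u(F)=x$ and $\varphi_v(F)=y$, then $P_{u,x}P_{v,y}$ has positive mean in the second distribution. So it has positive mean in the first, which provides the required tree.
\end{proof}

\subsection{Exploring a Forest}

The following procedure adapts the largest-monomial argument of Nisan and Smolensky (see~\cite{BdW02}) and Midrij\=anis~\cite{Mid04} from the Boolean cube to forests. We number the outputs, so that $\varphi_u$ is also a real function of degree at most $D$.

Procedure $\Explore(u)$ maintains a tree $K$, initially the single node $u$. Nodes of $[m]$ are \emph{open} or \emph{closed}, and initially all are open. An \emph{extension} is a set $E$ of labeled edges between open nodes such that $K\cup E\in\cF$. Subsets of extensions are extensions. The procedure repeats the following iteration.

\begin{enumerate}
\item If $E\mapsto\varphi_u(K\cup E)$ is constant on extensions, return its value.
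\item Otherwise, let $M$ be a largest extension with a nonzero coefficient in the M\"obius expansion of this function, with ties broken lexicographically. Close all endpoints of $M$. Those outside $K$ are \emph{discarded}.
\item For each endpoint in $K$, ask an oracle for its remaining edges, subject to the degree bound of $\cF$. If the new neighbors are distinct open nodes outside $K$, add the edges to $K$. Otherwise abort.
\end{enumerate}

A returned value equals $\varphi_u(F)$ for every $F\in\cF$ that contains $K$ and has no further edge at a closed node.

\begin{lemma}\label{lem:explore}
For every oracle, $\Explore(u)$ closes $O(D^3)$ nodes.
\end{lemma}

\begin{proof}
The function in step 1 has degree at most $D$. By uniqueness of the expansion, $1\le|M|\le D$, so an iteration closes at most $2D$ nodes. It suffices to show that at most $6D^2$ iterations are completed.

Suppose that $t$ are completed, with sets $M_1,\dots,M_t$ and trees $K_0\subseteq\dots\subseteq K_t=G$. Let $N_j=K_j\setminus K_{j-1}$ be the edges added in iteration $j$. The sets $M_j$ are pairwise node-disjoint. Each component of $M_j$ contains at most one node of $K_{j-1}$, because $K_{j-1}$ is connected and $K_{j-1}\cup M_j$ is a forest. Its other nodes are discarded and never enter $G$.

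It follows that if we replace $N_j$ by a subset of $M_j$ in $G$, for any set of indices $j$ simultaneously, we stay in $\cF$. No cycle arises, since the added trees are disjoint and each meets $G$ in at most one node. The degree bound holds, since an endpoint of $M_j$ has edges only from $K_{j-1}\cup M_j$ once $N_j$ is replaced.

Fix $j$ and let $E=G\setminus K_j$. These edges avoid all nodes closed in the first $j$ iterations, so $E\cup M'$ is an extension in iteration $j$ for every $M'\subseteq M_j$. Consider the function
\[
M'\longmapsto\varphi_u(K_{j-1}\cup E\cup M'),\qquad M'\subseteq M_j.
\]
Its coefficient at $M_j$ is the sum of the coefficients, from iteration $j$, of all sets between $M_j$ and $M_j\cup E$. By maximality, only that of $M_j$ is nonzero. So the function is not constant, and for some $M'_j\subseteq M_j$ its value differs from $\varphi_u(G)$.

For $z\in\{0,1\}^t$, let $G_z$ arise from $G$ by replacing $N_j$ with $M'_j$ whenever $z_j=1$. Every edge indicator of $G_z$ is $0$, $1$, $z_j$ or $1-z_j$. So the indicator of $\varphi_u(G_z)\ne\varphi_u(G)$ has degree at most $D$ in $z$. It is $0$ at $0$ and $1$ at every $e_j$, and Lemma~\ref{lem:ns} gives $t\le6D^2$.
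\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\paragraph*{The Problems $\Pi_\alpha$.}
Suppose that $D^3\le\varepsilon m$ for a small enough constant $\varepsilon$. Run $\Explore(1)$ with an oracle that gives every queried node $b$ new open children. By Lemma~\ref{lem:explore} there are enough nodes, and the procedure returns some output.

For $x\in\{0,1\}$, form $F_x$ by giving every open node of $K$ another $b$ new open children, which are terminals with bit $x$. Then $\varphi_1(F_0)=\varphi_1(F_1)$. But node $1$ is a root, and all terminals below it have bit $x$. This stays true when blank edges are added, so by Lemma~\ref{lem:forest} the bit in $\varphi_1(F_x)$ is $x$. This contradiction shows that $D=\Omega(m^{1/3})$.

\paragraph*{Coloring.}
A \emph{factor of i.i.d.} on the infinite $d$-regular tree assigns values to the vertices by a measurable, automorphism-equivariant rule applied to independent, identically distributed vertex labels. Backhausz, Szegedy and Vir\'ag~\cite{BSV15} proved that for $d\ge3$ and any real factor of i.i.d.\ with finite variance, the correlation between adjacent vertices has absolute value at most $2\sqrt{d-1}/d$.

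Give the vertices of the infinite 15-regular tree independent uniform names in $[m]$. Each vertex runs $\Explore$ on its own name, with the tree as the oracle. It takes the returned color, or color $1$ if the run aborts. This is a factor of i.i.d. Let $p_x$ be the probability of color $x$, and let $\rho=2\sqrt{14}/15<1/2$. Applying the correlation bound to the indicator of each color, we see that adjacent vertices $u,v$ have the same color with probability at least
\begin{equation}\label{eq:mono}
\sum_{x=1}^3\bigl(p_x^2-\rho\,p_x(1-p_x)\bigr)\ge\frac{1-2\rho}{3}>0.
\end{equation}

On the other hand, the runs of $u$ and $v$ together see the names of a set $W$ of $O(D^3)$ vertices, and each discards $O(D^3)$ names. A name is uniform when it is first revealed. So two vertices of $W$ share a name with probability $O(D^6/m)$. Next, perform the run of $u$ first. It never discards a name that it has already seen, and names revealed later are uniform. So it discards the name of a vertex in $W$ with probability $O(D^6/m)$. By symmetry, the same holds for $v$.

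If none of these events occurs, neither run aborts. The subtree induced by $W$, with its names, is then a forest $F\in\cF$. It contains the final tree of each run and has no further edge at a node closed by that run. So the colors of $u$ and $v$ are the values of the corresponding functions $\varphi$ on $F$, and they differ by Lemma~\ref{lem:forest}. Thus $u$ and $v$ have the same color with probability $O(D^6/m)$. Comparing with~\eqref{eq:mono} gives $D=\Omega(m^{1/6})$. \qed

\appendix

\section{The General Upper Bound}

The bound that matches Theorem~\ref{thm:det} is a standard simulation, included for completeness.

\begin{lemma}\label{lem:congest}
Let $S\ge\log^3n$. With one machine per node, every \lcl problem on bounded-degree trees with \local complexity $n^{o(1)}$ can be solved deterministically in $O(\log\log n+\log n/\log S)$ \mpc rounds.
\end{lemma}

\begin{proof}
By~\cite{CP17,BCM21}, such a problem has a deterministic \congest algorithm with $\tau=O(\log n)$ rounds, that is, a \local algorithm with messages of $O(\log n)$ bits. The state of a node is determined by its input and the messages it has received, which take $O(\log n)$ words.

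Let $t=\min(\tau,\lfloor\frac14\log_\Delta S\rfloor)$. Using graph exponentiation, every node learns its radius-$t$ neighborhood, which has $O(S^{1/4})$ nodes, in $O(\log t)$ rounds. In each further \mpc round, every node sends its state to this neighborhood and then simulates $t$ \congest rounds. A machine handles $O(S^{1/2}+S^{1/4}\log n)=o(S)$ words per round, and $\lceil\tau/t\rceil$ such rounds suffice.
\end{proof}

\end{document}
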